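# The Swapping Algorithm Mixes Rapidly for the Ising Model on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Madras and Zheng proved that the swapping algorithm (parallel tempering) is rapidly mixing for the Ising model on the complete graph. We prove the same for the zero-field ferromagnetic Ising model on a random $d$-regular graph with $n$ vertices, for each fixed $d\ge3$ and at every temperature. The chain uses single-site Metropolis updates and $N+1$ equally spaced inverse temperatures from $0$ to the target $\beta^*$, where $N\ge\beta^*n$. With high probability over the graph, it mixes from every initial state in time polynomial in $n$ and $N$. The degree of the polynomial depends only on $d$.

**Keywords:** Markov chain Monte Carlo; parallel tempering; spectral gap; Ising model; random regular graph; random-cluster model

## 1. INTRODUCTION

A Markov chain that moves by small steps is a poor tool for sampling from a distribution with well separated modes. A common remedy in physics and statistics is the swapping algorithm of Geyer [16]. It runs one copy of the system at each of several temperatures and lets neighbouring copies exchange their states.

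Madras and Zheng [25] proved that this algorithm can turn exponential time into polynomial time. Their main example was the Ising model on the complete graph. They regarded it as a toy model, and hoped that the conclusion would hold more widely. Their method has since been extended to other mean-field systems [10, 24] and to general partitions of the state space [21, 33]. Recent bounds cover low-temperature landscapes in fixed dimension [30] and, with modified ladders, Gaussian mixtures and the mean-field Potts model [28]. The ordinary ladder can be exponentially slow for the latter model [3].

We study a system with a phase transition in which each spin has only a bounded number of neighbours.

**Example** (Ising model on a random regular graph). *Fix $d\ge3$. Let $G=(V,E)$ be chosen uniformly from the $d$-regular graphs on $n$ vertices, where $dn$ is even, and put $m=|E|=dn/2$. For $\beta\ge0$ and $\sigma\in\mathcal A=\{-1,+1\}^V$, let*
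$$\pi_\beta(\sigma)=\frac{e^{\beta H(\sigma)}}{Z(\beta)},\qquad H(\sigma)=\sum_{uv\in E}\sigma_u\sigma_v .$$
*The critical point $\beta_c$ is given by $(d-1)\tanh\beta_c=1$.*

Single-site dynamics for this model is rapidly mixing when $\beta<\beta_c$ [26] and exponentially slow when $\beta>\beta_c$ (see [6]). In the second case it is known to equilibrate within one phase from favourable initial states [15, 17, 18, 22]; see also [27]. Polynomial-time sampling is possible with algorithms designed specially for the ferromagnet [19, 20]. Our question is whether the general-purpose method succeeds.

The proof in [25] cuts the state space into two halves and shows that the Metropolis chain mixes rapidly inside each half, at every level of the ladder. On the complete graph this is essentially a one-dimensional problem, since $H$ is a function of the total spin. On a sparse graph the same plan would have to exclude every other trap, including those near configurations in which half of the graph is positive and half is negative. It would also need estimates that are uniform as $\beta$ passes through $\beta_c$.

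We take a different route, which allows other traps to exist. Suppose that the typical value of $H$ in a trap is below its equilibrium value. Then the trap gains probability when it is heated, so the ladder can carry it to a temperature where it melts. The dangerous traps are those with *more* order than equilibrium. We exclude them, up to a controlled error, by comparison with a monotone chain on the edges of the graph.

Our main result is that, with high probability over $G$, the swapping chain has a polynomial spectral gap for every target $\beta^*$, provided that the spacing of the ladder is of order $1/n$. To our knowledge this is the first such theorem for a model on a sparse random graph in its low-temperature phase.

Section 2 states the result, and Section 3 collects some tools. Section 4 reduces the theorem to four propositions, which are proved in Sections 5 to 8.

## 2. THE SWAPPING CHAIN AND THE MAIN RESULT

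Let $P$ be a chain that is reversible with respect to $\mu$. Its Dirichlet form is $\frac12\sum_{x,y}\mu(x)P(x,y)(f(x)-f(y))^2$, and $Gap(P)$ is the infimum of this form over all $f$ with $\mathrm{Var}_\mu(f)=1$. If $P$ is a positive operator, then
$$\|P^t(x,\cdot)-\mu\|_{TV}\le\mu(x)^{-1/2}e^{-t\,Gap(P)}.\tag{1}$$

Write $\sigma^D$ for $\sigma$ with the spins in $D$ reversed, and $\sigma^v$ for $\sigma^{\{v\}}$. The Metropolis chain $T_\beta$ picks a uniform vertex $v$ and moves to $\sigma^v$ with probability $\min\{1,\pi_\beta(\sigma^v)/\pi_\beta(\sigma)\}$. For a measure $\mu$ on spin configurations, define
$$\mathcal E_\mu(f)=\frac12\sum_{\sigma,v}\min\{\mu(\sigma),\mu(\sigma^v)\}\,(f(\sigma)-f(\sigma^v))^2 .$$
We abbreviate $\mathcal E_{\pi_\beta}$ to $\mathcal E_\beta$. This is $n$ times the Dirichlet form of $T_\beta$.

We use the swapping chain of [25] without change. Given $\beta^*>0$ and $N\ge1$, put
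$$\Delta=\beta^*/N,\qquad\beta_i=i\Delta,\qquad h_i=\pi_{\beta_i},\qquad\psi=h_0\otimes\cdots\otimes h_N .$$
The state space is $\mathcal A^{N+1}$, with elements $x=(x_0,\dots,x_N)$. Two chains act on it, and each stays put with probability $1/2$. Otherwise they behave as follows.

- The chain $\tilde P$ picks $i\in\{0,\dots,N\}$ uniformly and applies $T_{\beta_i}$ to $x_i$.
- The chain $Q$ picks $i\in\{1,\dots,N\}$ uniformly and proposes the state $(i-1,i)x$, in which $x_{i-1}$ and $x_i$ are exchanged. It accepts with probability $\min\{1,\psi((i-1,i)x)/\psi(x)\}$.

The swapping chain is $Q\tilde PQ$. It is positive and reversible with respect to $\psi$.

**Theorem 1.** *For each $d\ge3$ there is a constant $C$ such that the following holds for the random $d$-regular graph, with probability tending to one as $n\to\infty$. For all $\beta^*>0$ and all $N\ge1$,*
$$Gap(Q\tilde PQ)\ \ge\ \frac{e^{-4d\beta^*n/N}}{n^{C}N^{3}}.\tag{2}$$
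*In particular, if $N\ge\beta^*n$, then from every initial state the chain is within $\eta$ of $\psi$ in total variation after $O(n^{C+1}N^5\log(e/\eta))$ steps.*

The last assertion follows from (1) and (2), since $\log(1/\psi(x))\le(N+1)(n+dN)$ when $N\ge\beta^*n$.

From now on $n$ is large. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. The same dependence is allowed in $O(\cdot)$ and $\asymp$. Numbered constants stay fixed.

## 3. SOME PRELIMINARY LEMMAS

We begin with the random-cluster representation [11]. For $\beta>0$, put
$$w=e^{2\beta}-1,\qquad p=\frac w{1+w},\qquad\theta=\frac w{2+w}=\tanh\beta .$$
Consider pairs $(\sigma,\omega)$, where $\omega\subset E$ is a set of *open* edges, each of which joins two equal spins. Give such a pair the weight $w^{|\omega|}$. The total weight is $Y(\beta)=e^{\beta m}Z(\beta)$. Let $\Pi_\beta$ be the normalized measure. Its spin marginal is $\pi_\beta$, and we call its edge marginal $\varphi_\beta$.

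A *cluster* is a component of $(V,\omega)$. We use four standard facts.

- Given $\sigma$, each edge joining equal spins is open independently with probability $p$.
- Given $\omega$, the clusters have independent uniform spins.
- Under $\varphi_\beta$, given the other edges, $e$ is open with probability $p$ if its ends are connected in $\omega\setminus e$, and with probability $\theta$ otherwise.
- Since $|\omega|\le m$ and $\log w$ is Lipschitz on $[\beta_c/2,\infty)$,
$$\varphi_b\le C\varphi_{b'}\qquad\text{if }b,b'\ge\beta_c/2\text{ and }|b-b'|\le1/n.\tag{3}$$

Let $P_\beta$ be the chain that picks a uniform edge and resamples it from its conditional law under $\varphi_\beta$. It is an average of projections, so it is a positive operator.

**Lemma 2** (Guo and Jerrum [19]). *For every $d$-regular graph and every $\beta>0$, $Gap(P_\beta)\ge c\,n^{-6}$.*

Indeed, [19] bounds the relaxation time of the lazy single-edge Metropolis chain for $\varphi_\beta$ by $O(n^4m^2)$, uniformly in $\beta$. The off-diagonal entries of $P_\beta$ are at least as large as those of that chain.

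The next lemma follows from Friedman's theorem [14].

**Lemma 3.** *There is $\gamma=\gamma(d)\in(0,1]$ such that, with probability tending to one,*
$$\sum_{uv\in E}(z_u-z_v)^2\ \ge\ \gamma\Big(|z|^2-\frac1n\Big(\sum_vz_v\Big)^2\Big)\qquad\text{for all }z\in\mathbb R^V.\tag{4}$$

When (4) holds, $G$ is connected, and each set of $k\le n/2$ vertices has at least $\gamma k/2$ boundary edges. We also recall that, in a graph of maximum degree $d$, a vertex lies in at most $(ed)^k$ connected sets of size $k$.

The last lemma is a form of a result of Bauerschmidt and Dagallier [1]. We include its proof by stochastic localization, following [8, 12].

**Lemma 4.** *Let $\mu$ be an Ising measure with inverse temperature $\beta$ and arbitrary external fields, on a graph of maximum degree at most $d$. Form the matrix whose $(u,v)$ entry is the sum of $(\tanh b)^{\mathrm{length}}$ over the self-avoiding paths from $u$ to $v$, and let $\chi(b)$ be its operator norm. Then*
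$$\mathrm{Var}_\mu(f)\le\exp\Big(2d\int_0^\beta\chi(b)\,db\Big)\,\mathcal E_\mu(f).$$

*Proof.* At inverse temperature $b$, with any fields, $\mathrm{Cov}(\sigma_u,\sigma_v)$ is nonnegative by the FKG inequality. By Ding, Song and Sun [9], it is at most the zero-field correlation of $\sigma_u$ and $\sigma_v$. By Fisher [13], that correlation is at most the sum over paths in the statement. Hence the covariance matrix has norm at most $\chi(b)$.

Let $J$ be the adjacency matrix plus $dI$, so that $0\preceq J\preceq2dI$. Draw $\sigma$ from $\mu$ and observe the process $tJ^{1/2}\sigma+\xi_t$, where $\xi$ is an independent standard Brownian motion. The conditional law $\mu_t$ of $\sigma$ at time $t\le\beta$ is an Ising measure with inverse temperature $\beta-t$ and random fields. The martingale $\mu_t(f)$ has quadratic variation $|J^{1/2}\mathrm{Cov}_{\mu_t}(f,\sigma)|^2dt$. Therefore
$$\frac d{dt}\,\mathbb E\,\mathrm{Var}_{\mu_t}(f)\ \ge\ -2d\,\chi(\beta-t)\,\mathbb E\,\mathrm{Var}_{\mu_t}(f).$$
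The measure $\mu_\beta$ is a product, so $\mathrm{Var}_{\mu_\beta}(f)\le\mathcal E_{\mu_\beta}(f)$. Finally, $\mathbb E\,\mathcal E_{\mu_\beta}(f)\le\mathcal E_\mu(f)$, because the minimum is concave and $\mathbb E\mu_\beta=\mu$. ∎

## 4. OUTLINE OF THE PROOF

The absence of dangerous traps is expressed by the inequality
$$\mathrm{Cov}_{\pi_\beta}(H,f^2)\ \le\ a(\beta)\,\pi_\beta(f^2)+B\,\mathcal E_\beta(f)\qquad\text{for all }f.\tag{5}$$
Suppose that $f^2\pi_\beta$ is a probability measure and that $\mathcal E_\beta(f)$ is very small. Such a measure is called locally stationary in [23]. Inequality (5) says that its mean of $H$ exceeds the equilibrium mean by little more than $a(\beta)$. It gives no lower bound on that mean.

**Step One.** We show that (5) is all that the swapping chain needs. Put $\Lambda=e^{dn\Delta}$.

**Proposition 5.** *Let $G$ be any $d$-regular graph. Suppose that (5) holds for all $\beta\in[0,\beta^*]$, with $B\ge0$, $a\ge0$ and $\int_0^{\beta^*}a(\beta)\,d\beta\le A$. Then*
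$$Gap(Q\tilde PQ)\ge\big[32\,\Lambda^4e^{A+1}\,n\,(N+1)^2(B+N)\big]^{-1}.$$

Thus it suffices to establish (5) with $B\le n^C$ and $A\le C\log n$.

**Step Two.** We reduce (5) to two statements about clusters. For real $K>0$, let $\mathcal B_K$ be the event that there are two different clusters, each with at least $K$ vertices. Let $D_v$ be the cluster of $v$. The cost of flipping smaller clusters is measured by
$$\mathcal C_{\beta,K}(f)=\sum_{v\in V}\Pi_\beta\Big[\big(f(\sigma)-f(\sigma^{D_v})\big)^2\,\mathbf 1\{|D_v|<K\}\Big].$$

**Proposition 6.** *Let $G$ be any $d$-regular graph, and let $\beta_c/2\le\beta\le\bar\beta\le n$. Suppose that $\varphi_b(\mathcal B_K)\le n^{-13}$ for every $b\in[\bar\beta,n]$. Then, for all $f$,*
$$\mathrm{Cov}_{\pi_\beta}(H,f^2)\le\Big(\pi_{\bar\beta}(H)-\pi_\beta(H)+Cn(\bar\beta-\beta)+\frac2n\Big)\pi_\beta(f^2)+n^C\,\mathcal C_{\beta,K}(f).$$

**Step Three.** We verify the hypothesis of Proposition 6. Define
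$$K(b)=\frac{C_1\log n}{b-\beta_c},\qquad\varepsilon_0=C_2\sqrt{\frac{\log n}n},\qquad L(\beta)=\log Z(\beta).$$

**Proposition 7.** *If $C_1$ and $C_2$ are large enough, then with probability tending to one:*

*(a) $\varphi_b(\mathcal B_{K(b)})\le n^{-13}$ for all $b\ge\beta_c+\varepsilon_0$;*

*(b) $L(\beta_c+3\varepsilon_0)-2L(\beta_c+\varepsilon_0)+L(\beta_c-\varepsilon_0)\le C\log n$.*

**Step Four.** We show that single-site moves can flip clusters of this size at polynomial cost.

**Proposition 8.** *Suppose that $G$ satisfies (4).*

*(a) If $\beta\le\beta_c-\varepsilon_0$, then $\mathrm{Var}_{\pi_\beta}(f)\le n^C\mathcal E_\beta(f)$.*

*(b) If $\beta>0$ and $\bar\beta=\max\{\beta,\beta_c+\varepsilon_0\}$, then $\mathcal C_{\beta,K(\bar\beta)}(f)\le n^C\mathcal E_\beta(f)$.*

*Proof of Theorem 1.* Assume that (4) and the conclusions of Proposition 7 hold. We prove (5), with $B=n^C$, in three ranges of $\beta$.

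First let $\beta\le\beta_c-\varepsilon_0$. Since $|H|\le m$,
$$\mathrm{Cov}(H,f^2)\le2m\,\pi_\beta\big(|f^2-\pi_\beta(f)^2|\big)\le4m\sqrt{\pi_\beta(f^2)\mathrm{Var}(f)}\le\frac{\pi_\beta(f^2)}n+4m^2n\,\mathrm{Var}(f).$$
So Proposition 8(a) gives (5) with $a(\beta)=1/n$.

Next let $\beta_c-\varepsilon_0<\beta\le n$. Take $\bar\beta=\max\{\beta,\beta_c+\varepsilon_0\}$ and $K=K(\bar\beta)$. The function $K(\cdot)$ is decreasing, so Proposition 7(a) allows us to apply Proposition 6. With Proposition 8(b), we obtain (5) for
$$a(\beta)=L'(\bar\beta)-L'(\beta)+Cn(\bar\beta-\beta)+2/n .$$
This equals $2/n$ when $\beta\ge\beta_c+\varepsilon_0$. In the window $|\beta-\beta_c|\le\varepsilon_0$ we have $\bar\beta=\beta_c+\varepsilon_0$, and the convexity of $L$ gives $2\varepsilon_0L'(\bar\beta)\le L(\beta_c+3\varepsilon_0)-L(\bar\beta)$. Hence the integral of $L'(\bar\beta)-L'(\beta)$ over the window is at most the second difference in Proposition 7(b). The term $Cn(\bar\beta-\beta)$ contributes $O(n\varepsilon_0^2)=O(\log n)$.

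Finally let $\beta>n$. Since $H\le m$, inequality (5) holds with $a(\beta)=m-L'(\beta)$. Because $G$ is connected,
$$\int_n^\infty a(\beta)\,d\beta=\log\frac{Z(n)e^{-nm}}2\le\log(1+2^ne^{-2n})\le1 .$$

Altogether $\int_0^\infty a\le C\log n$, and Proposition 5 gives (2). ∎

**Remarks.**

1. Only Step Three needs the graph to be random, and that step concerns equilibrium alone.
2. Steps Three and Four meet at the same scale, $(\log n)/(\beta-\beta_c)$. This is what allows the ladder to cross the critical point at polynomial cost.
3. Lemma 2 is used only in the analysis. The algorithm itself never forms a cluster.
4. The exponent $C$ that our argument gives is large, and we have not tried to reduce it.

## 5. A LOWER BOUND FOR $Gap(Q\tilde PQ)$

Here we prove Proposition 5. The range of $H$ has length at most $dn$. Therefore $\pi_\beta\le\Lambda\pi_{\beta'}$ whenever $|\beta-\beta'|\le\Delta$, and every proposed swap is accepted with probability at least $1/\Lambda$.

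We first treat a single copy moving along the ladder. Let $f_0,\dots,f_j$ be functions on $\mathcal A$, where $j\le N$. We claim that
$$\mathrm{Var}_{h_j}(f_j)\le2\Lambda^2e^{A+1}(B+N)\Big[\sum_{l=0}^j\mathcal E_{\beta_l}(f_l)+\sum_{l=1}^jh_l\big((f_l-f_{l-1})^2\big)\Big].\tag{6}$$
Subtracting one constant from all the functions, we may assume that $h_0(f_0)=0$. For $\beta\in[0,\beta_j]$, define $f^\beta$ by linear interpolation between the values $f^{\beta_l}=f_l$. Put $F(\beta)=\pi_\beta((f^\beta)^2)$. Then (5) gives
$$F'=\mathrm{Cov}_{\pi_\beta}\big(H,(f^\beta)^2\big)+2\pi_\beta(f^\beta\,\partial_\beta f^\beta)\le\Big(a+\frac1{\beta^*}\Big)F+B\,\mathcal E_\beta(f^\beta)+\beta^*\pi_\beta\big((\partial_\beta f^\beta)^2\big).$$
On the interval $(\beta_{l-1},\beta_l)$ we have
$$\mathcal E_\beta(f^\beta)\le\Lambda\big(\mathcal E_{\beta_{l-1}}(f_{l-1})+\mathcal E_{\beta_l}(f_l)\big),\qquad\pi_\beta\big((\partial_\beta f^\beta)^2\big)\le\Lambda\Delta^{-2}h_l\big((f_l-f_{l-1})^2\big).$$
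Also $F(0)\le\mathcal E_0(f_0)$, since $h_0$ is uniform. Gronwall's inequality, together with $\beta^*/\Delta=N$ and $\Delta\le\Lambda$, now gives (6).

We pass to $N+1$ copies. Let $g$ be a function on $\mathcal A^{N+1}$. Let $\mathcal U_l$ be the form $\mathcal E_{\beta_l}$ applied to $g$ in the coordinate $x_l$, averaged over the other coordinates under $\psi$. Put
$$\mathcal S_l=\tfrac12\,\psi\big[(g(x)-g((l-1,l)x))^2\big],\qquad\mathcal D=\sum_{l=0}^N\mathcal U_l+\sum_{l=1}^N\mathcal S_l .$$
Both $Q$ and $\tilde P$ hold with probability at least $1/2$, so $Q\tilde PQ\ge\frac14(\tilde P+Q)$ off the diagonal. The Dirichlet form of $Q\tilde PQ$ at $g$ is therefore at least
$$\frac{\mathcal D}{8\Lambda n(N+1)}.\tag{7}$$

Fix $j$, and fix the coordinates $x_{>j}=(x_{j+1},\dots,x_N)$. Let $z_k\sim h_k$ be independent for $0\le k<j$. We insert a tagged copy at level $l\le j$, and push the copies above it up by one level:
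$$f_l(\sigma)=\mathbb E\,g(z_0,\dots,z_{l-1},\sigma,z_l,\dots,z_{j-1},x_{>j}).$$
Equivalently,
$$f_l(\sigma)=\psi[r_l\,g\mid x_l=\sigma,\ x_{>j}],\qquad r_l=\prod_{k=l}^{j-1}\frac{h_k(x_{k+1})}{h_{k+1}(x_{k+1})}.$$
The second moment of $r_l$ telescopes. Put $\zeta_k=Z(\beta_k+\Delta)/Z(\beta_k)$, with $\beta_{-1}=-\Delta$. Each $\zeta_k$ lies in $[e^{-m\Delta},e^{m\Delta}]$, so
$$\psi(r_l^2)=\prod_{k=l}^{j-1}\frac{Z(\beta_k+\Delta)Z(\beta_k-\Delta)}{Z(\beta_k)^2}=\frac{\zeta_{j-1}}{\zeta_{l-1}}\le\Lambda .$$
Moving the tagged copy down by one level is a single swap, so
$$f_l(\sigma)-f_{l-1}(\sigma)=\psi\big[r_l\,\big(g(x)-g((l-1,l)x)\big)\mid x_l=\sigma,\ x_{>j}\big].$$
The factor $r_l$ depends on neither $x_l$ nor $x_{>j}$. Apply the Cauchy–Schwarz inequality and average over $x_{>j}$ to get
$$\mathbb E\,\mathcal E_{\beta_l}(f_l)\le\Lambda\,\mathcal U_l,\qquad\mathbb E\,h_l\big((f_l-f_{l-1})^2\big)\le2\Lambda\,\mathcal S_l .$$
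Since $f_j=\psi[g\mid x_j,x_{>j}]$, inequality (6) yields
$$\mathbb E\,\mathrm{Var}_{h_j}\big(\psi[g\mid x_j,x_{>j}]\big)\le4\Lambda^3e^{A+1}(B+N)\,\mathcal D .$$
The left sides are the mean squares of martingale increments, and their sum over $j=0,\dots,N$ is $\mathrm{Var}_\psi(g)$. Comparison with (7) proves Proposition 5. ∎

**Remark.** Inequality (6) is essentially a spectral gap bound for simulated tempering. The second half of the proof transfers it to the swapping chain, in the direction opposite to Zheng's comparison [34].

## 6. AN UPPER BOUND FOR $\mathrm{Cov}(H,f^2)$

Here we prove Proposition 6. We introduce two auxiliary chains. Say that an edge $e$ is *tied* in $\omega$ if one of the following holds:

- its ends are connected in $\omega\setminus e$;
- both of its ends lie in clusters of $\omega\setminus e$ with at least $K$ vertices.

This property does not depend on the state of $e$, and it is preserved when other edges are opened.

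The chain $W_b$ on edge sets picks a uniform edge. It opens the edge with probability $p_b$ if it is tied and $\theta_b$ if it is not, and otherwise closes it. Thus $W_b$ treats all large clusters as if they were joined together. We do not need it to be reversible.

The chain $S$ acts on pairs $(\sigma,\omega)$, and also begins by picking a uniform edge $e$.

- If $e$ is tied, then $S$ resamples the state of $e$ from $\Pi_\beta$, given $\sigma$ and $\omega\setminus e$. The edge becomes open with probability at most $p_\beta$.
- If $e$ is not tied, then its ends lie in different clusters of $\omega\setminus e$, and at least one of these has fewer than $K$ vertices. Select such a cluster $D$ by a rule that depends only on $e$ and $\omega\setminus e$. Then $S$ resamples the state of $e$ and the spin of $D$ together from $\Pi_\beta$, given everything else. There are two outcomes with $e$ closed, each of weight $1$, and one with $e$ open, of weight $w_\beta$. The edge becomes open with probability $\theta_\beta$.

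For each $e$ this move is a conditional expectation, so $S$ is reversible with respect to $\Pi_\beta$. Let $b\ge\beta$ and $\omega\subset\omega'$. The opening probabilities above show that a step of $S$ from $(\sigma,\omega)$ can be coupled with a step of $W_b$ from $\omega'$ so that the inclusion is preserved.

We now run the dominating chain from very low temperature, and heat it slowly. Choose $n=b_0>b_1>\cdots>b_M=\bar\beta$ with gaps at most $1/n$ and $M\le n^2$. Start with all edges open, and make $n^7$ steps of each of $W_{b_1},\dots,W_{b_M}$ in turn. The total number of steps is $t\le n^9$.

**Lemma 9.** *Under the hypothesis of Proposition 6, the law of the resulting edge set is within $n^{-3}$ of $\varphi_{\bar\beta}$ in total variation.*

*Proof.* At $b_0=n$ all edges are open with $\varphi_{b_0}$-probability at least $\theta_{b_0}^m\ge1-2me^{-2n}$.

Consider one stage, with $b=b_k$. Couple $W_b$ and $P_b$ using the same edges and the same uniform variables. From a common state they can disagree only if the ends of $e$ lie in two different clusters of $\omega\setminus e$, both of size at least $K$. In that case they disagree with probability $p_b-\theta_b\le1-\theta_b$. Now $1-\theta_b$ is exactly the conditional $\varphi_b$-probability that such an edge is closed, and if it is closed then $\omega\in\mathcal B_K$. Hence, from a state with law $\varphi_b$, one step produces a disagreement with probability at most $\varphi_b(\mathcal B_K)\le n^{-13}$.

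Start both chains from $\varphi_{b_{k-1}}$. By (3), the law of the $P_b$ chain is at most $C\varphi_b$ at all times. So the chains separate during the stage with probability at most $Cn^7n^{-13}$. By Lemma 2, the $P_b$ chain ends within $Ce^{-cn}$ of $\varphi_b$. Thus
$$\big\|\varphi_{b_{k-1}}W_{b_k}^{\,n^7}-\varphi_{b_k}\big\|_{TV}\le Cn^{-6}.$$
Markov kernels do not increase total variation distance, so these errors add over the $M\le n^2$ stages. ∎

Let $X=2|\omega|/p_\beta-m$. There are $(H+m)/2$ edges joining equal spins, so $\Pi_\beta[X\mid\sigma]=H(\sigma)$. Also $|X|\le Cn$. The coupling and Lemma 9 give the following bound at *every* pair $(\sigma,\omega)$:
$$S^tX\le\frac2{p_\beta}\big(\varphi_{\bar\beta}(|\omega|)+mn^{-3}\big)-m\le\pi_{\bar\beta}(H)+Cn(\bar\beta-\beta)+\frac1n .\tag{8}$$
For the last inequality we used $2\varphi_{\bar\beta}(|\omega|)=p_{\bar\beta}(\pi_{\bar\beta}(H)+m)$ and $p_{\bar\beta}/p_\beta\le1+C(\bar\beta-\beta)$.

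Now let $f$ be a function of the spins. By reversibility,
$$\pi_\beta(Hf^2)=\Pi_\beta(Xf^2)=\Pi_\beta(f^2\,S^tX)+\Pi_\beta\big(X\,(f^2-S^tf^2)\big).\tag{9}$$
Let $\sigma$ and $\sigma'$ be the spins before and after one stationary step of $S$. If they differ, then the chosen edge is closed before the step or after it. If it is closed before, then $\sigma'=\sigma^{D_v}$ for one of its ends $v$, with $|D_v|<K$. Using reversibility again,
$$\mathbb E\,(f(\sigma)-f(\sigma'))^2\le\frac{2d}m\,\mathcal C_{\beta,K}(f)\le\mathcal C_{\beta,K}(f).$$
Since $S$ contracts $L^1(\Pi_\beta)$,
$$\Pi_\beta\big(|f^2-S^tf^2|\big)\le t\,\mathbb E\,|f(\sigma)^2-f(\sigma')^2|\le2t\sqrt{\pi_\beta(f^2)\,\mathcal C_{\beta,K}(f)} .$$
The last term of (9) is therefore at most $\pi_\beta(f^2)/n+Cn^{21}\mathcal C_{\beta,K}(f)$. Bound the other term by (8), and subtract $\pi_\beta(H)\pi_\beta(f^2)$. This proves Proposition 6. ∎

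## 7. AN UPPER BOUND FOR THE SECOND LARGEST CLUSTER

Here we prove Proposition 7. Very low temperatures are handled by expansion. Choose $\beta_+=\beta_+(d)>\beta_c$ such that
$$ed\,(2e^{-2b})^{\gamma/2}\le e^{-\gamma b/2}\le\tfrac12\qquad\text{for all }b\ge\beta_+ .$$
Under $\varphi_b$, each edge is closed with conditional probability at most $1-\theta\le2e^{-2b}$. On $\mathcal B_K$ some cluster has a size $k\in[K,n/2]$, and its boundary edges are all closed. So, if (4) holds and $b\ge\beta_+$,
$$\varphi_b(\mathcal B_{K(b)})\le\sum_{k\ge K(b)}n\,e^{-\gamma bk/2}\le2n^{1-\gamma C_1/2}.$$
This proves part (a) for $b\ge\beta_+$ when $C_1$ is large.

For the rest of the section, let $\beta\in[\beta_c/2,\beta_++1]$ and $\varepsilon=\beta-\beta_c$. We use a first moment calculation. If there are two large clusters, then with probability at least $1/2$ there is one of each sign. So it suffices to show that the minority sign percolates subcritically. Colouring the clusters in this way goes back to the study of the complete graph [5].

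For a unit vector $u=(u_0,u_+,u_-)$ with nonnegative coordinates, define
$$x_\pm(u)=u_0+\sqrt w\,u_\pm,\qquad\Psi(u)=x_+^d+x_-^d,\qquad s(u)=\frac{\sqrt w\,u_-}{x_-}.$$
Put $\alpha=\sqrt{1+w/2}$. The maximum of $\Psi$ is the Bethe approximation to the partition function per vertex; see [2] for a closely related parametrization. Part (ii) below is a case of known lower bounds [29, 32], and we include its short proof.

**Lemma 10.** *There is a number $\Psi_*=\Psi_*(\beta)$, and there are constants $c_1,c_2>0$, with the following properties.*

*(i) $\Psi(u)\le\Psi_*$ for all $u$, and $\log\Psi_*=\log(2\alpha^d)+O(\varepsilon^2)$.*

*(ii) $Y(\beta)\ge\Psi_*^n$ for every $d$-regular graph.*

*(iii) If $\varepsilon>0$, $u_-\le u_+$ and $\Psi(u)\ge\Psi_*e^{-c_1\varepsilon^2}$, then $(d-1)s(u)\le1-c_2\sqrt\varepsilon$.*

*Proof.* Let $v_+=(1,\sqrt w,0)$ and $v_-=(1,0,\sqrt w)$, so that $x_\pm=\langle u,v_\pm\rangle$. We can write $v_\pm=\alpha(e_1\pm\sqrt\theta\,e_2)$ with $e_1,e_2$ orthonormal.

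By symmetry assume that $u_-\le u_+$, and put $y=(x_+-x_-)/(x_++x_-)\in[0,1]$. The projection of $u$ onto the plane of $e_1$ and $e_2$ is $\varrho\,u(y)$, where $0<\varrho\le1$ and
$$u(y)=\frac{e_1+(y/\sqrt\theta)\,e_2}{\sqrt{1+y^2/\theta}}.$$
Consequently
$$\Psi(u)=\varrho^d\,\Phi(y),\qquad\Phi(y)=\alpha^d\,\frac{(1+y)^d+(1-y)^d}{(1+y^2/\theta)^{d/2}} .$$
Put $k=d-1$. Differentiation gives
$$(\log\Phi)'(y)=\frac{d\,(\theta\tau(y)-y)}{(1+y\tau(y))(\theta+y^2)},\qquad\tau(y)=\frac{(1+y)^k-(1-y)^k}{(1+y)^k+(1-y)^k}.$$

The derivative $\tau'(y)=4k(1-y^2)^{k-1}/((1+y)^k+(1-y)^k)^2$ is strictly decreasing on $[0,1]$. Also $\tau(y)=ky-k(k^2-1)y^3/3+O(y^5)$. Hence $\tau(y)/y=\Gamma(y^2)$, where $\Gamma$ is smooth on $[0,1]$, $\Gamma'<0$ on this whole interval, $\Gamma(0)=k$ and $\Gamma(1)=1$.

If $\varepsilon\le0$, then $\Phi$ is largest at $y_*=0$. If $\varepsilon>0$, then it is largest at the unique solution $y_*$ of $\theta\,\Gamma(y_*^2)=1$. In that case $y_*\le\theta$ and $y_*^2\asymp\varepsilon$. The derivative of $\log\Phi$ with respect to $y^2$ is then $y_*^2-y^2$ times a factor bounded above and below by positive constants. So
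$$\log\Phi(y_*)-\log\Phi(y)\asymp(y^2-y_*^2)^2 .\tag{10}$$
Set $\Psi_*=\Phi(y_*)$. Since $\Phi(0)=2\alpha^d$, part (i) follows.

For (ii), let $u_*=u(y_*)$, and let $u'$ be a unit vector in the same plane that is orthogonal to $u_*$. Write $x_\pm=\langle u_*,v_\pm\rangle$ and $x'_\pm=\langle u',v_\pm\rangle$, choosing the sign of $u'$ so that $x'_-\ge0$. Then $x_+\ge x_->0$, and $\Phi'(y_*)=0$ says that
$$x_+^{d-1}x'_++x_-^{d-1}x'_-=0.\tag{11}$$
An edge with end spins $i$ and $j$ has total weight
$$1+w\mathbf 1\{i=j\}=\langle v_i,v_j\rangle=x_ix_j+x'_ix'_j .$$
Expanding the product over edges, we find that
$$Y=\sum_{E'\subset E}\ \prod_{v\in V}\kappa_{\deg_{E'}(v)},\qquad\kappa_j=x_+^{d-j}(x'_+)^j+x_-^{d-j}(x'_-)^j .$$
Here $\kappa_0=\Psi_*$. By (11), $|x'_+|/x_+\le x'_-/x_-$, and for $j\ge1$,
$$\kappa_j=x_-^{d-1}x'_-\big[(x'_-/x_-)^{j-1}-(x'_+/x_+)^{j-1}\big]\ge0 .$$
Keeping only the term $E'=\emptyset$ proves (ii).

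For (iii), note that (11) gives $\Psi_*u_*=x_+^kv_++x_-^kv_-$. Put $r=(x_-/x_+)^k$ and $q=w/(1+r+w)$. Reading off the coordinates of $u_*$, we obtain
$$s(u_*)=\frac{wr}{1+r+wr},\qquad\frac{x_-}{x_+}=1-q+qr .$$
Thus the polynomial $f(z)=(1-q+qz)^k$ fixes both $r$ and $1$, and $f'(r)=k\,s(u_*)$. On $[0,1]$ we have $f''\ge c$. Taylor's theorem at $r$ now gives
$$1-k\,s(u_*)\ge c\,(1-r)\ge c\,y_*\ge c\sqrt\varepsilon .\tag{12}$$

Suppose that $\Psi(u)\ge\Psi_*e^{-c_1\varepsilon^2}$. Then $1-\varrho\le c_1\varepsilon^2$. By (10), also $|y-y_*|\le|y^2-y_*^2|/y_*\le C\sqrt{c_1\varepsilon}$. So $|u-u_*|\le C\sqrt{c_1\varepsilon}$. Since $y_*\le\theta$, we have $x_-(u_*)\ge c$, and $s$ is uniformly Lipschitz near $u_*$. For small enough $c_1$, part (iii) follows from (12). ∎

We generate $G$ by the configuration model, that is, by a uniform perfect matching of $dn$ half-edges. The result is simple with probability at least $c$, and is then uniformly distributed [4]. The weights $w^{|\omega|}$ make sense for multigraphs as well.

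**Lemma 11.** *In the configuration model, $\mathbb E\,Y(\beta)\le Cn^2\Psi_*^n$. Moreover, there is $c_3=c_3(d)>0$ such that, if $\varepsilon>0$, $K=K(\beta)$ and $n$ is large,*
$$\mathbb E\big[Y(\beta)\,\varphi_\beta(\mathcal B_K)\big]\le Cn^6\,\Psi_*^n\big(e^{-c_1\varepsilon^2n}+e^{-c_3\varepsilon K}\big).$$

*Proof.* A triple $(G,\sigma,\omega)$ can be specified in two stages. First choose $\sigma$ and the set $O$ of open half-edges. This divides the half-edges into three classes: closed, open at a positive vertex, and open at a negative vertex. Then choose a perfect matching inside each class.

Let the class sizes be $2\ell_0,2\ell_+,2\ell_-$, and put $u_i=\sqrt{\ell_i/m}$. There are at most $(m+1)^2$ vectors $\ell$. Stirling's formula shows that $(2j-1)!!$ lies between $(2j/e)^j$ and $\sqrt2\,(2j/e)^j$. So the contribution of $(\sigma,O)$ to $\mathbb E\,Y$ is
$$w^{\ell_++\ell_-}\,\frac{\prod_i(2\ell_i-1)!!}{(2m-1)!!}\ \le\ 3\prod_{v\in V}u_0^{\,d-o_v}\big(\sqrt w\,u_{\sigma_v}\big)^{o_v}\ =\ 3\,\Psi(u)^n\,\mathbf P_u(\sigma,O).\tag{13}$$
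Here $o_v$ is the number of open half-edges at $v$, and $\mathbf P_u$ is a probability measure under which the vertices are independent. Under $\mathbf P_u$, given $\sigma$, each half-edge at a negative vertex is open independently with probability $s=s(u)$. Summing (13) proves the first assertion.

For the second, $\varphi_\beta(\mathcal B_K)$ is at most twice the $\Pi_\beta$-probability that each sign has a cluster of size at least $K$. At the cost of another factor $2$, assume that $\ell_-\le\ell_+$. A vector $\ell$ with $\Psi(u)<\Psi_*e^{-c_1\varepsilon^2}$ contributes at most $3\Psi_*^ne^{-c_1\varepsilon^2n}$. For every other $\ell$, Lemma 10(iii) gives $(d-1)s\le1-c_2\sqrt\varepsilon$.

Fix such an $\ell$, fix $\sigma$, and write $j=\ell_-$. Let $k$ be the number of half-edges at negative vertices, and let $k'=\lfloor k/2\rfloor$. The open negative edges form a uniform $j$-edge matching of these half-edges. To generate it, we may first take a uniform $k'$-edge matching, which gives a multigraph of maximum degree at most $d$, and then keep a uniform set of $j$ of its edges.

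The usual entropy bounds for binomial coefficients give $\binom k{2j}\le(k+1)^3\binom{k'}j^2$. Hence
$$\binom k{2j}s^{2j}(1-s)^{k-2j}\le(k+1)^3\binom{k'}js^j(1-s)^{k'-j}.$$
The left side is the $\mathbf P_u$-probability, given $\sigma$, of having $2j$ open negative half-edges. The right side is $(k+1)^3$ times the probability that percolation with parameter $s$ keeps $j$ edges of the multigraph. So, at the cost of a factor $(dn+1)^3$, we may replace the open negative edges by independent percolation with parameter $s$.

Put $K'=\lceil K\rceil$. If the percolation cluster of a given vertex has at least $K'$ vertices, then its exploration finds $K'-1$ open edges among the first $(d-1)(K'-1)+1$ edges examined. The mean number of successes in that many trials is at most $(1-c_2\sqrt\varepsilon)(K'-1)+1$. Since $\sqrt\varepsilon\,K\ge c\log n$, Hoeffding's inequality bounds the probability by $e^{-c_3\varepsilon K}$. Sum over the starting vertex, over $\sigma$, and over $\ell$. ∎

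*Proof of Proposition 7.* Take $C_1\ge30/c_3$ and $C_2^2\ge30/c_1$. For $\varepsilon\ge\varepsilon_0$, the second bound of Lemma 11 is then $O(n^{-24})\Psi_*^n$. Apply Markov's inequality at the $O(n)$ points $b=\beta_c+\varepsilon_0+i/n\le\beta_++1$, condition on $G$ being simple, and divide by the lower bound of Lemma 10(ii). With probability tending to one, $\varphi_b(\mathcal B_{K(b)})\le n^{-14}$ at all of these points. Since $K(\cdot)$ is decreasing, (3) extends the bound to all $b\in[\beta_c+\varepsilon_0,\beta_+]$, with $n^{-13}$ in place of $n^{-14}$. This completes part (a).

Similarly, with probability tending to one, $\Psi_*^n\le Y\le n^3\Psi_*^n$ at the three points in part (b). By Lemma 10(i), at those points
$$L(\beta)=n\log(2\alpha^d)-\beta m+O(n\varepsilon_0^2+\log n).$$
The function $\log\alpha$ is smooth in $\beta$, so the second difference of $L$ is $O(n\varepsilon_0^2+\log n)=O(\log n)$. ∎

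## 8. AN UPPER BOUND FOR $\mathcal C_{\beta,K}$

Here we prove Proposition 8. Near $\beta_c$ the clusters in question can have size of order $\sqrt{n\log n}$, so we cannot afford a constant factor for each spin. Instead we freeze a random set of spins, as in block factorization arguments such as [7]. At $\beta=\beta_c+\varepsilon$, a frozen set of density $C\varepsilon$ makes the rest of the graph subcritical. Yet it misses a given cluster of size $O(\varepsilon^{-1}\log n)$ with at least inverse polynomial probability.

**Lemma 12.** *Suppose that (4) holds. Let $R\subset V$, and put $\lambda=d-1-\gamma|R|/n$. If $\beta\le\beta_c+1$ and $\lambda\tanh\beta\le1-1/n$, then*
$$\pi_\beta\big[\mathrm{Var}(f\mid\sigma_R)\big]\le n^C\,\mathcal E_\beta(f).$$

*Proof.* Let $A_U$ and $D_U$ be the adjacency and degree matrices of the subgraph induced on $U=V\setminus R$. Let $N_k(u,v)$ be its number of non-backtracking walks of length $k$ from $u$ to $v$. We use the standard identity of power series [31]
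$$\sum_{k\ge0}N_k\theta^k=(1-\theta^2)\,M_\theta^{-1},\qquad M_\theta=I-\theta A_U+\theta^2(D_U-I).\tag{14}$$

Extend $z\in\mathbb R^U$ by zero to $V$, and let $\mathcal L(z)=\sum_{uv\in E}(z_u-z_v)^2$. Let $\nu_u$ be the number of neighbours of $u$ in $R$. Then
$$z^{\mathsf T}M_\theta z=(1-\theta)(1-(d-1)\theta)\,|z|^2+\theta\,\mathcal L(z)-\theta^2\sum_{u\in U}\nu_uz_u^2 .$$
The last sum is at most $\mathcal L(z)$. By (4) and the Cauchy–Schwarz inequality, $\mathcal L(z)\ge\gamma|R|\,|z|^2/n$. Therefore
$$M_\theta\succeq(1-\theta)(1-\lambda\theta)\,I\qquad(0\le\theta\le1).$$

Note that $\lambda\ge1$. Each entry of (14) is thus a rational function with nonnegative Taylor coefficients and no pole in $[0,1/\lambda)$. By Pringsheim's theorem the series converges on this interval, and its sum has norm at most $2/(1-\lambda\theta)$. Self-avoiding paths do not backtrack, so in Lemma 4 we have $\chi(b)\le2/(1-\lambda\tanh b)$. Consequently
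$$\int_0^\beta\chi(b)\,db\le2\cosh^2\!\beta\;\log\frac1{1-\lambda\tanh\beta}\le C\log n .$$

Given $\sigma_R$, the other spins form an Ising model on $U$ with external fields. Apply Lemma 4 to it and average over $\sigma_R$. The average of the conditional forms is at most $\mathcal E_\beta(f)$. ∎

*Proof of Proposition 8.* Part (a) is Lemma 12 with $R=\emptyset$. For part (b), put
$$\varepsilon=\bar\beta-\beta_c,\qquad K=K(\bar\beta),\qquad C_3=d(d-1)/\gamma,\qquad\delta=1/(5C_3).$$

Suppose first that $\varepsilon\le\delta$. Let $R$ be a uniform set of $r=\lceil C_3\varepsilon n\rceil$ vertices, independent of $(\sigma,\omega)$. Lemma 12 applies to every such set, because
$$\lambda\tanh\beta\le\lambda\tanh\bar\beta\le1+(d-1)\varepsilon-\frac{\gamma C_3\varepsilon}{d-1}=1-\varepsilon\le1-\frac1n .$$
Both $r$ and $K$ are at most $n/4$. So $R$ misses any given set of fewer than $K$ vertices with probability at least
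$$(1-2r/n)^K\ge e^{-8C_3\varepsilon K}=n^{-8C_1C_3}.\tag{15}$$

Fix $v$ and $R$. The map $(\sigma,\omega)\mapsto(\sigma^{D_v},\omega)$ preserves $\Pi_\beta$. If $D_v\cap R=\emptyset$, then it also preserves the value of $\pi_\beta[f\mid\sigma_R]$. Subtracting this value from both $f(\sigma)$ and $f(\sigma^{D_v})$, we get
$$\Pi_\beta\Big[\big(f(\sigma)-f(\sigma^{D_v})\big)^2\,\mathbf 1\{D_v\cap R=\emptyset\}\Big]\le4\,\pi_\beta\big[\mathrm{Var}(f\mid\sigma_R)\big]\le n^C\mathcal E_\beta(f).$$
Average over $R$, use (15), and sum over $v$. This gives $\mathcal C_{\beta,K}(f)\le n^C\mathcal E_\beta(f)$.

Now suppose that $\varepsilon>\delta$. Then $\bar\beta=\beta$, and both $K$ and $\beta K$ are at most $C\log n$, uniformly in $\beta$. Let $D$ be a set of fewer than $K$ vertices, and flip its spins one at a time in a fixed order. Each configuration on the path from $\sigma$ to $\sigma^D$ has probability at least $e^{-2\beta dK}\pi_\beta(\sigma)$. By the Cauchy–Schwarz inequality,
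$$\pi_\beta\big[(f(\sigma)-f(\sigma^D))^2\big]\le2K\,e^{2\beta dK}\,\mathcal E_\beta(f).$$
There are at most $2n(ed)^K$ pairs $(v,D)$ in which $D$ is connected, contains $v$, and has fewer than $K$ vertices. Summing over these pairs again gives $\mathcal C_{\beta,K}(f)\le n^C\mathcal E_\beta(f)$. ∎
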